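\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Prf}{\noindent{\em Proof:}\ }
\newcommand{\eopp}{\hfill\rule{7pt}{7pt}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sk}{\operatorname{skew}}
\newcommand{\col}[2]{\begin{pmatrix}#1\\#2\end{pmatrix}}

\begin{document}

\title{ORTHONORMAL REPRESENTATIONS OF STABLE OBSERVABLE PAIRS
WITH POLYNOMIALLY BOUNDED SENSITIVITY}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Output normal canonical forms are constructed for real, stable, observable
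pairs $(A,C)$ with $n$ states and $d$ outputs, $n\ge d\ge2$. Each form has
exactly $nd$ parameters and is a product of a fixed output rotation, $d-1$
reflections and $n$ Givens rotations. Once the factors are computed, a state
update costs $O(nd)$ operations. A fixed list of $2nd$ such forms, obtained by
random choice, represents every pair. In at least one of them, the sensitivity
of the parameters to the space of free responses is bounded by a polynomial in
$n$ and $d$, whatever the stability margin. For minimal systems of unit Hankel
norm, the condition number of the white noise Fisher information exceeds that
of the controllability Gramian by at most a factor polynomial in $n$, $d$ and
the resolvent norm of $A$. In the triangular and staircase Givens forms this
factor can be exponential in $n$, already for $d=2$. For $d\ge3$ the number of
forms is optimal up to a constant factor.
\end{abstract}

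{\bf AMS Classifications:} 93B10, 93B30, 93B35

{\bf Key words.} Output normal form, lossless systems, overlapping canonical
forms, Fisher information, condition number

\section{INTRODUCTION}\label{Intro}

A canonical form is useful in identification when its parameters are
determined by the system, and determined stably. We study real pairs $(A,C)$,
with $A$ of size $n\times n$ and $C$ of size $d\times n$, and assume
$n\ge d\ge2$ throughout. The pair is output normal (ON) if its stack has
orthonormal columns:
\begin{equation}
Q=\col{C}{A},\qquad Q^*Q=I_n .
\end{equation}
Mullhaupt and Riedel \cite[Theorems 4.1, 6.1, 6.4]{MR} showed that a stable
observable pair is similar to an ON pair whose stack is built from $nd$ Givens
rotations, and that the angles are identifiable for generic pairs. The product
structure gives state updates in $O(nd)$ operations.

Generic identifiability leaves out some pairs, and it gives no bound on the
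sensitivity of the angles at the others. We show that this sensitivity can be
exponential in $n$ for two decoupled all-pass filters with poles at $\pm1/2$.
Changing the pivots does not help.

Our main result replaces generic identifiability by a polynomial bound that
holds at every stable observable pair, with the same number of parameters and
the same order of cost per update. The representations have the form
\begin{equation}\label{GenForm}
\col{C}{A}=(\Phi^*\oplus I_n)\,H_1\cdots H_{d-1}\col{0_{d-1,n}}{L(\theta)} .
\end{equation}
Here $\Phi$ is a fixed $d\times d$ rotation that labels the form, the $H_i$ are
Householder reflections, and $L(\theta)$ is the stack of a single output
lattice with $n$ Givens angles.

A pair is brought to this form by completing it to a lossless system, rotating
the outputs by $\Phi$, and feeding $d-1$ of them back to the inputs. What
remains is a single output system, which has a unique lattice form if it is
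observable. The central estimate says that for random $\Phi$ the feedback loops
are unlikely to resonate strongly at any frequency, however close the poles are
to the unit circle.

Section \ref{CondSect} defines the condition numbers, states the main theorem
and compares it with earlier work. Section \ref{DefSect} introduces the lossless
completion and the loop gain. Section \ref{ExistSect} proves that $2nd$
rotations suffice to keep the gain polynomial. The orthogonal factors are
described in Section \ref{FactSect} and assembled in Section \ref{RepSect}.
Section \ref{SensSect} bounds the sensitivity, and Section \ref{PivotSect} gives
the exponential example. Appendix A bounds the number of forms from below.

{\em Notation:} A star denotes the conjugate transpose, $\|\cdot\|$ the
Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\kappa$ the
spectral condition number. We put $\sk M=(M-M^*)/2$. The Givens rotation
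$G_{ij}(\phi)$ sends $e_i$ to $\cos\phi\,e_i+\sin\phi\,e_j$. For matrix
functions on the unit circle,
\[
\langle F,G\rangle=\frac1{2\pi}\int_0^{2\pi}F(e^{i\omega})^*G(e^{i\omega})\,d\omega,
\quad \|F\|_2^2=\tr\langle F,F\rangle,\quad \|F\|_\infty=\sup_{|z|=1}\|F(z)\| .
\]
A square rational function is inner if it is analytic in the closed unit disc
and unitary on the circle. Stable means that all eigenvalues lie in the open
disc. A dot denotes the derivative along a smooth curve of systems. We write
$p=d-1$ and $P=\{1,\dots,p\}$, and use index sets as subscripts for submatrices.

\section{CONDITION NUMBERS OF PARAMETERIZATIONS}\label{CondSect}

Let $\Mc$ be the $nd$-dimensional manifold of similarity classes of stable
observable pairs. Each class contains an ON pair, unique up to an orthogonal
change of basis. For such a pair set
\[
\Oc(z)=C(I-zA)^{-1},\qquad \tau=\|(I-zA)^{-1}\|_\infty\ge1 .
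\]
Then $\langle\Oc,\Oc\rangle=I_n$. The columns of $\Oc$ span the space of free
responses, which determines the class. Along a curve of ON pairs, put
\begin{equation}\label{nuDef}
S=\langle\Oc,\dot\Oc\rangle,\qquad \nu=\|\dot\Oc-\Oc S\|_2 .
\end{equation}
The skew matrix $S$ is the rate at which the basis turns. The number $\nu$ is
the speed of the response space itself: $\sqrt2\,\nu$ is the Hilbert--Schmidt
norm of the derivative of its orthogonal projector.

Now add an $n\times m$ input matrix $B$, and let $H=\Oc B$. If the pair has
parameters $\xi$, let $\Ic$ be the matrix of the quadratic form
$(\dot\xi,\dot B)\mapsto\|\dot H\|_2^2$. This is the Fisher information per
sample for unit white input and unit white Gaussian output noise. The
controllability Gramian $P_{A,B}=\sum_kA^kBB^*A^{*k}$ of an ON system has
eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, the squared Hankel singular
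values. In \cite{MR}, $(\sigma_1/\sigma_n)^2$ is taken as the intrinsic
conditioning of the system. Output normality makes the $B$ block of $\Ic$ the
identity. We seek to control the whole matrix.

Our parameter domain is $\Dc=(-\pi/2,\pi/2)^n\times\R^{n\times(d-1)}$, with the
Euclidean norm of $\R^{nd}$.

\begin{thm}\label{Main}
There is an absolute constant $\gamma$ such that, for all $n\ge d\ge2$, there
are smooth maps $Q_1,\dots,Q_{2nd}$ from $\Dc$ to stacks of real stable ON pairs
with the following properties.

(a) Each $Q_j$ induces a diffeomorphism of $\Dc$ onto an open subset of $\Mc$
and has the form (\ref{GenForm}). After $O(n^2d)$ operations for a given
$\xi\in\Dc$, each product of $Q_j(\xi)$ with a vector costs $O(nd)$ operations.

(b) Every real stable observable pair is similar to some $Q_j(\xi)$ at which,
for all $\dot\xi$,
\begin{equation}\label{MainNu}
(nd)^{-\gamma}\,\|\dot\xi\|\ \le\ \nu\ \le\ (nd\tau)^{\gamma}\,\|\dot\xi\| .
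\end{equation}

(c) For the same $j$ and $\xi$, and every $B$ such that $(A,B)$ is controllable
and $\sigma_1=1$,
\begin{equation}\label{MainFisher}
\kappa(\Ic)\le(nd\tau)^{\gamma}\,(\sigma_1/\sigma_n)^2 .
\end{equation}
If the $2nd$ rotations $\Phi$ are drawn independently from Haar measure on
$SO(d)$, all of this holds with probability at least $1-2^{1-nd}$.
\end{thm}

The left inequality in (\ref{MainNu}) is the quantitative form of
identifiability. It does not involve $\tau$. The condition $\sigma_1=1$ only
fixes the scale of $B$.

Several earlier constructions also reach the nongeneric pairs. Hanzon, Olivi and
Peeters \cite{HOP} obtain overlapping orthogonal product forms from the
tangential Schur algorithm. Interpolation at the origin in coordinate directions
gives a finite atlas of $d^n$ pivot forms. Peeters, Hanzon and Olivi \cite{PHO}
extract from it a staircase atlas, with one chart for each of the
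$\binom{n+d-1}{n}$ nice selections. These are the results closest to ours.
Theorem \ref{Pivot} shows that no choice among these forms, parameterized by
Givens angles, satisfies (\ref{MainFisher}).

Another approach builds a new chart around the current estimate. Examples are the
adapted charts of Marmorat and Olivi \cite{MO} and data driven local coordinates
\cite{DDLC}. Those charts are drawn from a continuum, whereas the list in
Theorem \ref{Main} is fixed before the system is known. We know of no earlier
atlas of polynomial size with bounds like (\ref{MainNu}) or (\ref{MainFisher}).

Reduction to one channel by feedback goes back to Heymann \cite{Hey}.
Theorem \ref{Random} may be read as a quantitative lossless version of his lemma.

\section{DEFINITIONS AND LOSSLESS COMPLETIONS}\label{DefSect}

Complete the stack of a stable ON pair to an orthogonal matrix, and set
\[
R=\begin{pmatrix}D&C\\E&A\end{pmatrix},\qquad
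g(z)=z(I-zA)^{-1}E,\qquad \Theta(z)=D+Cg(z).
\]
Direct multiplication gives
\begin{equation}\label{Basic}
R\col{I}{g}=\col{\Theta}{g/z},\qquad (I,\ z\Oc)\,R=(\Theta,\ \Oc).
\end{equation}
By the first identity $\Theta$ is inner, and $g=C^*\Theta+A^*g/z$. Hence
\begin{equation}\label{gO}
g=\Oc^*\Theta\qquad(|z|=1).
\end{equation}
Since $g(0)=0$, we have $\langle\Oc,\Theta F\rangle=0$ for every $F$ analytic in
the closed disc. Also $AA^*+EE^*=I$, so $\sum_kA^kEE^*A^{*k}=I$ and $\Theta$ has
McMillan degree $n$.

The first $d$ columns of $R$ are determined up to a right orthogonal factor. We
always use the unique completion with $\Theta(1)=I_d$. It depends smoothly
on $Q$.

\begin{lem}\label{Var}
Along a smooth curve of stable ON pairs, $\|\dot\Oc\|_2\le\tau\|\dot Q\|_F$.
There is a $d\times n$ matrix $X$ such that
\begin{equation}\label{Split}
\dot\Oc=\Theta X(I-zA)^{-1}+\Oc S,\qquad \nu=\|X(I-zA)^{-1}\|_2 .
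\end{equation}
Moreover,
\begin{equation}\label{SupBounds}
\|\dot\Theta\|_\infty\le8\sqrt n\,\nu,\qquad
\Big\|\frac{d}{dt}\log\det(I-zA)\Big\|_\infty\le2d\sqrt n\,\nu .
\end{equation}
\end{lem}

\Prf
Differentiating $\Oc=(I,z\Oc)Q$ gives
\begin{equation}\label{Odot}
\dot\Oc=(I,z\Oc)\dot Q+z\dot\Oc A .
\end{equation}
The columns of $(I,z\Oc)$ are orthonormal. This proves the first claim, and also
$S=Q^*\dot Q+A^*SA$.

The change of basis $e^{-tS}$ replaces $\dot\Oc$ by $\dot\Oc-\Oc S$ at $t=0$ and
leaves $\Theta$ and $\det(I-zA)$ unchanged. We may therefore assume $S=0$. Then
$Q^*\dot Q=0$, so $\dot C=DX$ and $\dot A=EX$ for some $X$. Now (\ref{Odot})
gives (\ref{Split}). Separating even and odd powers and using the
Cauchy--Schwarz inequality,
\[
\|Xg\|_\infty\le\sum_{k\ge0}\|XA^kE\|
\le\sum_{j\ge0}\big(\|XA^j\|_F+\|XA^{j+1}\|_F\big)\|A^jE\|_F\le2\sqrt n\,\nu .
\]
The derivative of $\log\det(I-zA)$ is $-\tr(Xg)$, which gives the second bound
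in (\ref{SupBounds}). For the first, $\dot\Theta=(I,z\Oc)\dot R\binom{I}{g}$,
and $R^*\dot R$ is skew with last $n$ columns $\binom X0$. By (\ref{Basic}) and
(\ref{gO}), on the circle
\[
\Theta^*\dot\Theta=(I,\ g^*)\,R^*\dot R\col Ig=\Omega+Xg-g^*X^*
\]
with $\Omega$ constant. Since $\dot\Theta(1)=0$, we have
$\|\Omega\|\le2\|Xg\|_\infty$.
\eopp

\begin{defn}
A rotation $\Phi\in SO(d)$ is admissible if $I-\Phi_{PP}$ is invertible. For a
stable ON pair put
\[
Z=\Phi\Theta,\qquad \Gc=(I-Z_{PP})^{-1},\qquad \rho=\rho(\Phi)=\|\Gc\|_\infty .
\]
We call $\rho$ the loop gain. It is infinite if $I-Z_{PP}$ is singular at some
point of the circle.
\end{defn}

The loop gain depends only on $\Phi$ and the class of the pair, and
$\rho\ge1/2$. If $\Phi$ is admissible and $J\subseteq P$, then $I-Z_{JJ}$ is
invertible in the open disc. Indeed, a unit vector $x$ supported in $J$ with
$x^*Z(z_0)x=1$ at an interior point has $x^*Zx\equiv1$ by the maximum principle.
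At $z=1$ this gives $\Phi x=x$, which contradicts admissibility.

\section{EXISTENCE OF ROTATIONS WITH SMALL LOOP GAIN}\label{ExistSect}

We first treat a system with two ports. Write $u_\phi=(\cos\phi,\sin\phi)^*$.

\begin{lem}\label{TwoPort}
Let $Y$ be a $2\times2$ inner function of degree at most $n$, let
$y(\omega)=Y(e^{i\omega})e_1$, and let $\phi$ be uniform on $[0,2\pi)$. For
$\epsilon>0$,
\[
\Pr\Big\{\min_\omega|1-u_\phi^*y(\omega)|\le\epsilon\Big\}\le40\,n\sqrt\epsilon .
\]
\end{lem}

\Prf
By Potapov's factorization (see \cite{HOP}), $Y$ is a constant unitary matrix
times at most $n$ factors $I+(b-1)vv^*$, with $\|v\|=1$ and $b$ a Blaschke
factor. Hence $dY/d\omega=iY\Pi$ with $\Pi\ge0$ and
$\int_0^{2\pi}\tr\Pi\le2\pi n$. Cut $[0,2\pi]$ into $7n$ intervals, on each of
which $\int\tr\Pi\le1$.

Take $\omega_1\le\omega_2$ in one interval. Put $y_k=y(\omega_k)$ and
$\alpha=\int_{\omega_1}^{\omega_2}\Pi_{11}$, and let $\lambda$ be the length of
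the curve $y$ between these points. We have $y^*y'=i\Pi_{11}$ and
$\|y'\|^2=(\Pi^2)_{11}\le\Pi_{11}\tr\Pi$. Thus $\lambda^2\le\alpha$, and
\begin{equation}\label{Area}
{\rm Im}\,y_1^*y_2=\alpha+\int_{\omega_1}^{\omega_2}{\rm Im}\,(y_1-y)^*y'
\ \ge\ \alpha-\frac{\lambda^2}2\ \ge\ \frac12\|y_1-y_2\|^2 .
\end{equation}

Suppose that $|1-u_k^*y_k|\le\epsilon$ for real unit vectors $u_1,u_2$. Put
$r_k=y_k-u_k$, $s=\sqrt{2\epsilon}$ and $\beta=\|u_1-u_2\|$. Then
$|u_k^*r_k|\le s^2/2$ and $\|r_k\|^2=2\,{\rm Re}(1-u_k^*y_k)\le s^2$. So both
$|u_1^*r_2|$ and $|r_1^*u_2|$ are at most $s^2/2+\beta s$. As $u_1^*u_2$ is
real, ${\rm Im}\,y_1^*y_2\le2s^2+2\beta s$. By (\ref{Area}),
$\beta\le2s+(4s^2+4\beta s)^{1/2}$, which implies $\beta\le8s$.

The vectors $u_\phi$ excluded by one interval therefore form a set of diameter
at most $8s$. Such a set has probability at most $4s$. Finally,
$28ns\le40n\sqrt\epsilon$.
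\eopp

The general case follows by isolating two ports at a time. A similar reduction
to a $2\times2$ block of a resolvent is used for random Schr\"odinger operators
\cite{Min}. The last step of the proof is the familiar bound by twice the sum of
the Hankel singular values \cite{Glo}.

\begin{thm}\label{Random}
Fix a stable observable pair, and let $\Phi$ be Haar distributed on $SO(d)$. Then
$\Phi$ is almost surely admissible, and for all $r>0$,
\begin{equation}\label{Tail}
\Pr\{\rho(\Phi)\ge r\}\le120\,(nd)^{3/2}\,r^{-1/2}.
\end{equation}
\end{thm}

\Prf
We may assume $r\ge9nd$. Put $\epsilon=9nd/r\le1$.

{\em The value at $z=1$.} Let $\Psi=\Phi\,(I_p\oplus(-1)^d)$, so that $-\Psi$ is
Haar distributed on $SO(d)$. Suppose that a real unit vector $x$ satisfies
$\|(I-\Phi_{PP})x\|\le\epsilon$. Extending $x$ by zero, we get
$\|x-\Psi x\|^2=2(1-x^*\Psi x)\le2\epsilon$. So $-\Psi$ has an eigenangle within
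$\frac\pi2\sqrt{2\epsilon}$ of $\pi$. By Weyl's integration formula, the mean
density of the nontrivial eigenangles in $[0,\pi]$ is a sum of
$\lfloor d/2\rfloor$ squares of normalized sines or cosines
\cite[Chapter 3]{Mec}, and so is at most $d/\pi$. The event therefore has
probability at most $d\sqrt\epsilon$. Hence $\Phi$ is almost surely admissible,
and $\|\Gc(1)\|\le1/\epsilon$ except with probability $d\sqrt\epsilon$.

{\em The diagonal entries.} Fix $j\in P$, and put $J=P\setminus\{j\}$ and
$K=\{j,d\}$. Connecting the outputs in $J$ to the inputs in $J$ gives
\[
Y=Z_{KK}+Z_{KJ}(I-Z_{JJ})^{-1}Z_{JK}.
\]
The signals in $J$ cancel from the energy balance of $Z$. Thus $Y$ is
contractive in the disc and unitary at all but finitely many points of the
circle, and being rational it is inner. Constant feedback adds no states, so its
degree is at most $n$. By the Schur complement formula, $\Gc_{jj}=1/(1-Y_{11})$.

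Replace $\Phi$ by $G_{jd}(\phi)^*\Phi$, with $\phi$ uniform and independent. This
preserves Haar measure, leaves the rows $J$ of $Z$ unchanged, and replaces
$Y_{11}$ by $u_\phi^*Ye_1$. Apply Lemma \ref{TwoPort} conditionally on $\Phi$,
and sum over $j$. Except with probability $40np\sqrt\epsilon$, we obtain
\begin{equation}\label{Diag}
\|\Gc_{jj}\|_\infty\le1/\epsilon\qquad(j\in P).
\end{equation}

{\em The whole matrix.} Assume (\ref{Diag}) and $\|\Gc(1)\|\le1/\epsilon$. In the
disc,
\[
\Gc+\Gc^*=\Gc^*(2I-Z_{PP}-Z_{PP}^*)\Gc\ge0 .
\]
A boundary pole $\zeta$ of a rational function with this property is simple, and
the limit of $(1-z\bar\zeta)\Gc(z)$ is a nonzero positive semidefinite matrix
\cite{AV}. The pole would then appear on the diagonal, contrary to (\ref{Diag}).
So $\Gc=\sum\Gc_kz^k$ is analytic in the closed disc. Taking the trace gives
$\|\Gc+\Gc^*\|_\infty\le2p/\epsilon$.

The block Hankel matrix $(\Gc_{i+j+1})_{i,j\ge0}$ is a submatrix of the Laurent
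matrix of $\Gc+\Gc^*$. Its rank is at most $n$, since $\Gc$ has a realization
with $n$ states. Its nuclear norm is thus at most $2np/\epsilon$. The nuclear
norm bounds the sum of the norms of the diagonal blocks $\Gc_{2i+1}$, and
likewise that of the superdiagonal blocks $\Gc_{2i+2}$. Therefore
\[
\rho\le\|\Gc(1)\|+2\sum_{k\ge1}\|\Gc_k\|\le(1+8np)/\epsilon<r .
\]
The excluded events have probability at most
$(d+40np)\sqrt\epsilon\le40nd\sqrt\epsilon$, which is (\ref{Tail}).
\eopp

We next find one short list of rotations for all pairs. Since $\Mc$ is not
compact, we count sign patterns and use the double sampling argument of Vapnik
and Chervonenkis \cite{VC}. We need Warren's bound in the following form
\cite{War,GJ}: $s\ge k$ real polynomials of degree at most $\delta$ in $k$
variables take at most $(8e\delta s/k)^k$ sign vectors in $\{-,0,+\}^s$.

\begin{thm}\label{Finite}
Let $\Phi_1,\dots,\Phi_{2nd}$ be independent and Haar distributed on $SO(d)$.
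With probability at least $1-2^{1-nd}$, every stable observable pair satisfies
$\min_j\rho(\Phi_j)<10^{13}(nd)^9$.
\end{thm}

\Prf
Put $k=nd$, $r=10^{13}k^9$ and $\mu=25200\,k^3$. Call $\Phi$ bad for a pair if
$\rho(\Phi)\ge r$. For a fixed pair this has probability at most $1/\mu$, by
(\ref{Tail}).

In the variable $s=(1+z)/(1-z)$, the function $\Theta$ is a real stable all-pass
function with value $I$ at infinity. Its balanced realization
\cite[Theorem 5.1]{Glo} has the form
\[
\Theta=I-F\big(sI-\Omega+\tfrac12F^*F\big)^{-1}F^*,\qquad \Omega^*=-\Omega .
\]
Put $\Omega$ in real normal form, and rotate each $2\times2$ block so that one
entry of $F$ vanishes. The remaining entries of $\Omega$ and $F$ form a vector
$w\in\R^k$. Let $\chi=\det(sI-\Omega+\frac12F^*F)$. Both $\chi$ and $\chi\Theta$
are polynomials of degree at most $2n$ in $(s,w)$.

Fix $\Phi$. If the least singular value of $I-\Phi_{PP}$ is at most $1/r$, then
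$\Phi$ is bad for every pair. Otherwise, by continuity in $\omega$, it is bad
exactly when
\[
f(\omega,w)=\det\Big(|\chi|^2\big[(I-Z_{PP})^*(I-Z_{PP})-r^{-2}I\big]\Big)
\Big|_{s=i\omega}
\]
has a real root $\omega$. This real polynomial has total degree at most $4k$. Its
degree in $\omega$ is $2np\le2k$, with a positive leading coefficient independent
of $w$. By Hermite's theorem, the number of distinct real roots is the signature
of the Bezout matrix of $f$ and $\partial f/\partial\omega$ \cite{BPR}. By
Descartes' rule, the signature of a symmetric matrix is determined by the signs
of the coefficients of its characteristic polynomial. Here these are at most
$2k$ polynomials in $w$, of degree at most $16k^2$. So, as the pair varies, the
bad members of any list of $N'$ rotations form at most $(700k^2N')^k$ different
subsets.

Let $N=2k$ and $N'=\mu N$, and extend the sample to $\Phi_1,\dots,\Phi_{N'}$. Let
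$\mathcal E$ be the event that the first $N$ rotations are all bad for some pair.
Let $\mathcal E'$ be the event that this holds for a pair with at most $3N$ bad
rotations in the whole list. Both events are semialgebraic. Given the first $N$
rotations in $\mathcal E$, fix a witnessing pair. The expected number of further
bad rotations is at most $N$, so Markov's inequality gives
$\Pr\mathcal E'\ge\frac12\Pr\mathcal E$.

On the other hand, permute the list at random. Its first $N$ members lie in a
given subset of size at most $3N$ with probability at most $(3/\mu)^N$. Thus
\[
\Pr\mathcal E'\le(1400k^3\mu)^k(3/\mu)^{2k}=2^{-k}.
\]
\eopp

\section{ORTHOGONAL FACTORS}\label{FactSect}

Two known families of orthogonal matrices enter the representation. We include
the short proofs to fix the formulas.

The first is the normalized lattice \cite{GM}, which is the case $d=1$ of
\cite{MR}. For $\theta\in(-\pi/2,\pi/2)^n$, start from
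$w_{n+1}=e_{n+1}\in\R^{n+1}$ and define, for $k=n,\dots,1$,
\[
t_k=\cos\theta_k\,e_k+\sin\theta_k\,w_{k+1},\qquad
w_k=-\sin\theta_k\,e_k+\cos\theta_k\,w_{k+1}.
\]
Put $L(\theta)=(t_1,\dots,t_n)$. Then
$(L(\theta),w_1)=G_{n,n+1}(\theta_n)\cdots G_{1,n+1}(\theta_1)$.

\begin{lem}\label{Lattice}
Each $L(\theta)=\binom ca$ is the stack of a stable single output ON pair. Every
such pair has this form in exactly one orthonormal basis and for exactly one
$\theta$. Both depend smoothly on the pair, and $\|\dot\theta\|\le\|\dot L\|_F$.
\end{lem}

\Prf
An ON pair is stable if and only if it is observable. Its stack is lower
trapezoidal with positive diagonal if and only if the rows
$c,ca,\dots,ca^{n-1}$ form a lower triangular matrix with positive diagonal. This
holds for $L(\theta)$. For any observable pair it holds in exactly one
orthonormal basis, given by the Gram--Schmidt process. In that basis, by downward
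induction, column $k$ is a unit vector in the span of $e_k$ and $w_{k+1}$ with
positive $k$th entry. This determines $\theta_k$. Finally,
$\dot t_k=\dot\theta_kw_k+\sin\theta_k\,\dot w_{k+1}$, and $\dot w_{k+1}$ is
orthogonal to $e_k$ and $w_{k+1}$. Hence $\dot\theta_k=w_k^*\dot t_k$.
\eopp

The second family consists of block reflectors. For an $r\times p$ matrix $V$ and
a skew $p\times p$ matrix $\Lambda$, put
\begin{equation}\label{Refl}
T=\tfrac12(I+V^*V)+\Lambda,\qquad
\Hc(V,\Lambda)=I_{p+r}-\col{I}{-V}T^{-1}(I,\ -V^*).
\end{equation}
Since $T+T^*=I+V^*V$, the matrix $T$ is invertible and $\Hc$ is orthogonal. As
$I-\Hc$ has rank $p$, the matrix $\Hc$ is a product of $p$ Householder
reflections. Formula (\ref{Refl}) is Wall's parameterization; see \cite{MP} for
both facts. The map $M\mapsto U$ in the next lemma is, up to signs, the
projection studied in \cite{Ner,BNN}. We write $P'$ for the last $r$ indices.

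\begin{lem}\label{Factor}
An orthogonal matrix $M$ of size $p+r$ has $I-M_{PP}$ invertible if and only if
$M=\Hc(V,\Lambda)(I_p\oplus U)$ with $U$ orthogonal. The factors are unique:
\begin{equation}\label{TVU}
T=(I-M_{PP})^{-1},\qquad V=M_{P'P}T,\qquad U=M_{P'P'}+VM_{PP'} .
\end{equation}
With $e=u_P-y_P$, the equation $y=Mu$ is equivalent to
\begin{equation}\label{Loop}
y_{P'}=Uu_{P'}+Ve,\qquad u_P=Te+V^*Uu_{P'} .
\end{equation}
\end{lem}

\Prf
Multiplying out the product gives (\ref{TVU}) and (\ref{Loop}). Conversely, given
$M$, define $T$ and $V$ by (\ref{TVU}). Orthonormality of the first $p$ columns
of $M$ says that $T+T^*=I+V^*V$. So $\Hc(V,\sk T)$ has the same first $p$ columns
as $M$, and $\Hc^*M=I_p\oplus U$.
\eopp

\section{FEEDBACK LATTICE REPRESENTATIONS}\label{RepSect}

Fix an admissible $\Phi$. Lemma \ref{Factor} with $r=1$ gives
$\Phi=\Hc(v_\Phi,\Lambda_\Phi)(I_p\oplus\varphi)$, where $v_\Phi$ is a row and
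$\varphi=\pm1$. For $\xi=(\theta,W)\in\Dc$ write $L(\theta)=\binom ca$, and set
\begin{equation}\label{Dep}
v=v_\Phi-c(I-a)^{-1}W,\qquad
\Lambda=\Lambda_\Phi-\sk\big(v^*v_\Phi+W^*(I-a)^{-1}W\big).
\end{equation}
With $V=\binom vW$, our representation is
\begin{equation}\label{Rep}
Q_\Phi(\xi)=(\Phi^*\oplus I_n)\,\Hc(V,\Lambda)\col{0_{p,n}}{L(\theta)} .
\end{equation}

\begin{thm}\label{RepThm}
Let $\Phi$ be admissible. Each $Q_\Phi(\xi)$ is the stack of a stable ON pair with
$\rho(\Phi)<\infty$. Each stable observable pair with $\rho(\Phi)<\infty$ is
similar to $Q_\Phi(\xi)$ for exactly one $\xi\in\Dc$. This correspondence is a
diffeomorphism of $\Dc$ onto an open subset of $\Mc$.
\end{thm}

We factor the rotated completion by Lemma \ref{Factor}. The equations (\ref{Dep})
turn out to express the normalization $\Theta(1)=I$.

\medskip
\Prf
Consider any orthogonal matrix
\begin{equation}\label{Mfact}
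M=\begin{pmatrix}\Phi D&\Phi C\\E&A\end{pmatrix}=\Hc(V,\Lambda)(I_p\oplus U),
\qquad U=\begin{pmatrix}\delta&c\\b&a\end{pmatrix},\quad V=\col vW ,
\end{equation}
with transfer function $Z=\Phi(D+zC(I-zA)^{-1}E)$. Let $C_P$ be the first $p$ rows
of $\Phi C$, and $E_P$ the first $p$ columns of $E$. By (\ref{TVU}),
$a=A+E_PTC_P$, and hence
\begin{equation}\label{Det}
\det(I-za)=\det(I-zA)\,\det(I-Z_{PP}(z))\,\det T .
\end{equation}
If $Ax=\lambda x$ with $|\lambda|=1$, then $Cx=0$, so $ax=\lambda x$. Thus, if $a$
is stable, then $A$ is stable and $I-Z_{PP}$ is invertible in the closed disc.

Assume that $a$ is stable, and factor
$Z(1)=\Hc(v',\Lambda')(I_p\oplus\varphi')$, with $T'$ as in (\ref{Refl}). To find
these factors, put the steady state $u_{P'}=\binom{u_d}x$,
$y_{P'}=\binom{y_d}x$ into (\ref{Loop}). For arbitrary $u_d$ and $e$ we get
$x=(I-a)^{-1}(bu_d+We)$. Comparing $y_d$ with $\varphi'u_d+v'e$ gives
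\begin{equation}\label{At1a}
\varphi'=\delta+c(I-a)^{-1}b,\qquad v'=v+c(I-a)^{-1}W .
\end{equation}
For $u_d=0$ we have $T'e=u_P=Te+V^*(y_{P'}-Ve)$. Therefore
$T'=T-V^*V+v^*v'+W^*(I-a)^{-1}W$, and
\begin{equation}\label{At1b}
\Lambda'=\Lambda+\sk\big(v^*v'+W^*(I-a)^{-1}W\big).
\end{equation}
So $Z(1)=\Phi$ if and only if $\varphi'=\varphi$ and (\ref{Dep}) holds.

Given $\xi$, define $M$ by (\ref{Mfact}) and (\ref{Dep}) with
$U=(\pm w_1,L(\theta))$. By (\ref{At1a}), reversing the sign reverses $\varphi'$,
so one choice gives $Z(1)=\Phi$. Then $(\Phi^*\oplus I)M$ is the normalized
completion of $Q_\Phi(\xi)$. The pair is stable and $\rho<\infty$.

Conversely, take a stable ON pair with $\rho<\infty$, and factor
$M=(\Phi\oplus I)R$. This is possible because $I-Z_{PP}(0)$ is invertible. By
(\ref{Det}), $a$ is stable. An orthogonal change $O$ of the state basis sends
$(a,c,W)$ to $(O^*aO,cO,O^*W)$. By Lemma \ref{Lattice}, exactly one basis gives
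$\binom ca=L(\theta)$. In that basis $Z(1)=\Phi$ forces (\ref{Dep}), so
$Q=Q_\Phi(\theta,W)$. Applied to $Q_\Phi(\xi)$, this procedure returns $\xi$,
because the factors are unique. Every step is smooth, and $\rho<\infty$ is an open
condition.
\eopp

Since $a$ is a Hessenberg matrix, $V$ and $T^{-1}$ can be computed in $O(n^2d)$
operations. Applying (\ref{Rep}) to a vector through (\ref{Refl}) then takes at
most
\begin{equation}\label{Cost}
4n+2(n+1)p+p^2+d^2<2(nd+n+d^2)
\end{equation}
multiplications and $O(nd)$ additions.

\section{SENSITIVITY OF THE PARAMETERS}\label{SensSect}

\begin{thm}\label{Sens}
There is an absolute constant $\gamma_0$ such that, for every admissible $\Phi$ and
along every smooth curve $Q_\Phi(\xi)$,
\[
\|\dot\xi\|+\|S\|_F\le(nd\rho)^{\gamma_0}\,\nu,\qquad
\nu\le\|\dot\Oc\|_2\le(nd\rho\tau)^{\gamma_0}\,\|\dot\xi\| .
\]
\end{thm}

An estimate that passed through the lattice one section at a time would multiply
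$n$ error factors. We avoid this by using the common denominator of the lattice
responses.

\medskip
\Prf
Write $x\preceq y$ if $x\le(nd\rho)^{\gamma'}y$ for an absolute constant $\gamma'$.
Since $nd\ge4$ and $\rho\ge1/2$, this absorbs constants and fixed powers of $n$, $d$
and $\rho$. We use it a bounded number of times.

Keep the notation (\ref{Mfact}), and put
\[
o=c(I-za)^{-1},\qquad q=\det(I-za),\qquad \eta=Z_{dP}\,\Gc .
\]
Run the system $M$ from the state $x_0$ with $u_d=0$. In terms of generating
functions, $y=Zu+\Phi\Oc x_0$ and $e=u_P-y_P$ give
$y_d=\eta e+(\eta,1)\Phi\Oc x_0$. Equation (\ref{Loop}) gives
$y_d=(v+zoW)e+ox_0$. Hence
\begin{equation}\label{Two}
\eta=v+z\,oW,\qquad o=(\eta,1)\,\Phi\,\Oc .
\end{equation}
We have $\|\eta\|_\infty\le\rho$ and $\dot\Gc=\Gc\dot Z_{PP}\Gc$. So
(\ref{SupBounds}) gives $\|\dot\eta\|_\infty\preceq\nu$. By (\ref{Det}), the function
$h=-\dot q/q$ equals
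\[
-\frac d{dt}\log\det(I-zA)+\tr(\Gc\dot Z_{PP})(z)-\tr(\Gc\dot Z_{PP})(0).
\]
By (\ref{SupBounds}) and the maximum principle, $\|h\|_\infty\preceq\nu$.

The $k$th entry of $o$ is $\pi_k/q$, where $\pi_k$ is a polynomial of degree less
than $n$. By the triangular structure in Lemma \ref{Lattice}, $\pi_k$ vanishes at $0$
to order exactly $k-1$, all along the curve. Thus $\dot\pi_k$ is a linear combination
of $\pi_k,\dots,\pi_n$, and
\[
\dot o=h\,o+o\,\Delta
\]
with $\Delta$ real and lower triangular. Put $F=\langle o,ho\rangle$, so that
$\|F\|_F\le\|ho\|_2\le\sqrt n\|h\|_\infty$. Since $\langle o,o\rangle=I$, the matrix
$F+\Delta$ is skew. By triangularity,
$\|\Delta\|_F\le\|\Delta+\Delta^*\|_F\le2\|F\|_F$. Therefore
\begin{equation}\label{odot}
\|\dot o\|_2\le3\sqrt n\,\|h\|_\infty\preceq\nu .
\end{equation}

The backward shift $\mathcal Lf=(f-f(0))/z$ does not increase $\|\cdot\|_2$, and
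\[
c=o(0),\qquad a=\langle o,\mathcal Lo\rangle,\qquad W=\langle o,\mathcal L\eta\rangle .
\]
Differentiating gives $\|\dot L\|_F+\|\dot W\|_F\preceq\nu$. By Lemma \ref{Lattice},
$\|\dot\xi\|\preceq\nu$. Next, (\ref{Two}) and (\ref{nuDef}) give
\[
oS=\dot o-(\dot\eta,0)\Phi\Oc-(\eta,1)\Phi(\dot\Oc-\Oc S).
\]
Hence $\|S\|_F=\|oS\|_2\preceq\nu$. This proves the first inequality.

For the second, the Woodbury formula gives
\[
(I-a)^{-1}=(I-A)^{-1}+(I-A)^{-1}E_P\,\Gc(1)\,C_P(I-A)^{-1},
\]
so $\|(I-a)^{-1}\|\le\tau+\rho\tau^2$. By (\ref{TVU}), $\|V\|\le\|\Gc(0)\|\le\rho$,
$\|v_\Phi\|\le\|\Gc(1)\|\le\rho$ and $\|T^{-1}\|\le2$. Also
$\|\dot L\|\le\sqrt n\|\dot\theta\|$. Differentiate (\ref{Dep}), (\ref{Refl}) and
(\ref{Rep}). This expresses $\dot Q$ as a bounded number of products of bounded
length. Each has one factor taken from $\dot L$ or $\dot W$, and its other factors are
contractions or obey the bounds just listed. So $\|\dot Q\|_F$ is at most a fixed
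power of $nd\rho\tau$ times $\|\dot\xi\|$. Finally,
$\nu\le\|\dot\Oc\|_2\le\tau\|\dot Q\|_F$ by Lemma \ref{Var}.
\eopp

\noindent{\em Proof of Theorem \ref{Main}:}
Take $Q_j=Q_{\Phi_j}$, with the almost surely admissible rotations of
Theorem \ref{Finite}. Part (a) is Theorem \ref{RepThm} together with (\ref{Cost}).
Given a pair, choose $j$ with $\rho(\Phi_j)<10^{13}(nd)^9$. Theorem \ref{Sens} then
gives (b).

For (c), the two terms of $\dot H=\Theta X(I-zA)^{-1}B+\Oc(SB+\dot B)$ are
orthogonal, so
\[
\|\dot H\|_2^2=\tr(XP_{A,B}X^*)+\|SB+\dot B\|_F^2 .
\]
Hence $\nu\le\tau\|X\|_F\le\tau\|\dot H\|_2/\sigma_n$. As $\|B\|\le\sigma_1=1$, we
also have $\|\dot B\|_F\le\|\dot H\|_2+\|S\|_F$. With
$\Gamma=2(nd\rho\tau)^{\gamma_0+1}$, Theorem \ref{Sens} yields
\[
\|\dot\xi\|+\|\dot B\|_F\le\Gamma\,\|\dot H\|_2/\sigma_n,\qquad
\|\dot H\|_2\le\|\dot\Oc\|_2+\|\dot B\|_F\le\Gamma\,\|(\dot\xi,\dot B)\| .
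\]
Thus $\kappa(\Ic)\le\Gamma^4/\sigma_n^2$, and $\Gamma$ is at most a fixed power of
$nd\tau$.
\eopp

\section{ILL-CONDITIONING OF PIVOT FORMS}\label{PivotSect}

\begin{defn}
A pivot form is given by distinct indices $r_1,\dots,r_n$ with $r_k\le d+k-1$. An ON
stack is in this form if, for each $k$, row $r_k$ has a positive entry in column $k$
and zeros to the right of it.
\end{defn}

The choice $r_k=k$ is the strict observer triangular form of \cite{MR}. Up to duality,
the $d^n$ choices give the finite atlas of \cite{HOP}, and they include the staircase
forms of \cite{PHO}. A row permutation reduces each of them to the first. We
parameterize them by the $nd$ Givens angles of \cite[Theorem 6.1]{MR}, using the family
$\tilde{\cal Q}_1$ of that paper. These angles are smooth functions of the stack when
the pivots are positive.

\begin{thm}\label{Pivot}
For $d=2$ and every even $n$ there is a minimal system with two inputs, poles $\pm1/2$,
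$\sigma_1=\dots=\sigma_n=1$ and $\tau\le3n/2$, which has a strict observer triangular
form, such that in every pivot form representing it
\[
\kappa(\Ic)\ge\frac{3^n}{324\,n^2}.
\]
\end{thm}

\Prf
Let $\ell=n/2$, and let $J$ be the nilpotent $\ell\times\ell$ Jordan block, so that
$I-J^*J=e_1e_1^*$. The pairs
\[
A_\pm=(J\pm\tfrac12I)(I\pm\tfrac12J)^{-1},\qquad
c_\pm=\tfrac{\sqrt3}2\,e_1^*(I\pm\tfrac12J)^{-1}
\]
are stable and ON. Take their direct sum and put $B=E$. Both Gramians are the identity.
On the circle $|z\mp\frac12|=|1\mp\frac z2|\ge\frac12$, and
\[
(I-zA_\pm)^{-1}=(I\pm\tfrac12J)\big((1\mp\tfrac z2)I-(z\mp\tfrac12)J\big)^{-1}.
\]
The finite Neumann series gives $\tau\le3\ell$. The rows of $C,CA,\dots,CA^{\ell-1}$ are
independent, so a strict observer triangular form exists.

Put the system in any pivot form. The space of row vectors is an orthogonal sum of two
invariant subspaces, generated by the two rows of $C$. The basis vector $e_k^*$ arises by
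orthonormalizing row $r_k$ against the earlier basis vectors. That row is a row of $C$, or
$e_j^*A$ with $j<k$. By induction, the basis interleaves the Gram--Schmidt bases of the
two sequences $c_\pm,c_\pm A_\pm,\dots$. Let $\alpha$ and $\beta$ index the last vectors
of these two bases. Rows $\alpha$ and $\beta$ of $A$ are not pivot rows.

Columns $\alpha$ and $\beta$ of $\Oc$ vanish to order $\ell-1$ at $0$. They are therefore
$o_+e_1$ and $o_-e_2$, where
\[
o_\pm=\frac{z^{\ell-1}}{N_0\,(1\mp z/2)^{\ell}},\qquad N_0=\|(1-z/2)^{-\ell}\|_2 .
\]
Since $|1-e^{i\omega}/2|^2\le(1+2\omega^2)/4$, integration over $|\omega|\le n^{-1/2}$
gives $N_0^2\ge4^\ell/(9\sqrt n)$. As $|1-z^2/4|\ge3/4$ on the circle,
\[
\|o_+o_-\|_\infty\le9\sqrt n\,3^{-\ell}.
\]

Let $\Xi=e_\alpha e_\beta^*-e_\beta e_\alpha^*$, and follow the curve
$(e^{t\Xi}A,\,e^{t\Xi}B,\,C)$. It is ON, and it stays in the pivot form because no pivot
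row moves. At $t=0$ we have $\dot H=\Oc\,\Xi\,(I-zA)^{-1}B$, which by (\ref{gO}) equals
$\bar z\,\Oc\,\Xi\,\Oc^*\Theta$ on the circle. Hence
\[
\|\dot H\|_2^2=2\|o_+o_-\|_2^2\le162\,n\,3^{-n}.
\]
The rows of $(B,A)$ are orthonormal, so $\|\dot Q\|_F^2+\|\dot B\|_F^2=2$. For a product of
$2n$ Givens rotations with angles $\xi$, we have $\|\dot Q\|_F^2\le4n\|\dot\xi\|^2$. Thus
$\|(\dot\xi,\dot B)\|^2\ge1/(2n)$, and $\Ic$ has an eigenvalue at most $324\,n^23^{-n}$. Its
largest eigenvalue is at least $1$, because its $B$ block is the identity.
\eopp

The last states of the two filters respond near opposite points of the circle, so coupling
them has almost no effect on the output. For the same system, Theorem \ref{Main} gives a
representation with $\kappa(\Ic)\le(3n^2)^{\gamma}$.

\section{DISCUSSION}

The representations (\ref{Rep}) share the main features of the Givens products of
\cite{MR}. They have $nd$ parameters, an identity observability Gramian and $O(nd)$
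updates, and $B$ remains a linear parameter. They add the following.

1) Every stable observable pair is represented, uniquely within each form that contains it.

2) One of $2nd$ fixed forms has polynomially bounded sensitivity. The loop gain $\rho$
identifies such a form.

3) A good form stays good as the system evolves. The number $1/\rho$ is the least singular
value of $I-Z_{PP}$ over the circle. By (\ref{SupBounds}) it changes at rate at most
$8\sqrt n\,\nu$. So $\rho$ at most doubles along a path of $\nu$-length
$1/(16\sqrt n\,\rho)$.

There are also costs and limits. The reflections must be recomputed when the parameters
change. The rotations are random, and we give no explicit list. The exponent $\gamma$
obtained from the proofs is large, and we have not tried to reduce it. The upper bound in
(\ref{MainNu}) and the bound (\ref{MainFisher}) depend on $\tau$. Theorem \ref{Pivot}
concerns pivot forms only, and makes no claim about Schur charts with general interpolation
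points or directions.

\section{APPENDIX A: THE NUMBER OF FORMS}

A local canonical form is a continuous choice of one pair from each class in an open subset
of $\Mc$. Hazewinkel \cite{Haz} used the bundle of state spaces to show that a global one
does not exist for $d\ge2$. The standard cup product argument, applied to that bundle, shows
that the order $nd$ in Theorem \ref{Main} cannot be lowered when $d\ge3$, even if
conditioning is ignored.

\begin{thm}
If the domains of $N$ local canonical forms cover $\Mc$, then
$N>\lfloor n/2\rfloor\lfloor(d-1)/2\rfloor$.
\end{thm}

\Prf
Let $\ell=\lfloor n/2\rfloor$ and $k=\lfloor(d-1)/2\rfloor$. Fix distinct
$\lambda_1,\dots,\lambda_\ell$ in the open upper half of the unit disc. To complex lines
$E_1,\dots,E_\ell$ in $\mathbb C^d$, assign the real state space
$E_1\oplus\dots\oplus E_\ell$. Let $A$ act on $E_i$ as $\lambda_i$, and let
$Cx={\rm Re}\sum x_i$. If $n$ is odd, add a summand $\R$ with $A=0$ and $C=e_1$. The
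eigenvalues are distinct and $C$ vanishes on no summand, so the pair is observable.

This defines a continuous map $(\mathbb{CP}^{d-1})^\ell\to\Mc$, and the state spaces form a
real vector bundle over its domain. The similarity between two equivalent observable pairs is
unique and continuous. So each local canonical form trivializes the bundle over the preimage
of its domain. The first Pontryagin class $p_1$ then vanishes on each of $N$ open sets that
cover the base, and hence $p_1^N=0$.

The cohomology ring of the base is $\mathbb Z[x_1,\dots,x_\ell]/(x_1^d,\dots,x_\ell^d)$, and
$p_1=\sum x_i^2$. The power $p_1^{\ell k}$ contains $\prod x_i^{2k}\ne0$ with a positive
coefficient. Thus $N>\ell k$.
\eopp

\begin{thebibliography}{99}

\bibitem{AV} B.~D.~O. Anderson and S.~Vongpanitlerd,
{\em Network Analysis and Synthesis}, Prentice-Hall, 1973.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy,
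{\em Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BNN} P.~Bourgade, J.~Najnudel and A.~Nikeghbali,
A unitary extension of virtual permutations, arXiv:1102.2633.

\bibitem{Glo} K.~Glover, All optimal Hankel-norm approximations of linear multivariable
systems and their $L^\infty$-error bounds, {\em Internat. J. Control} 39 (1984).

\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of
concept classes parameterized by real numbers, {\em Machine Learning} 18 (1995).

\bibitem{GM} A.~H. Gray and J.~D. Markel, A normalized digital filter structure,
{\em IEEE Trans. Acoust. Speech Signal Process.} 23 (1975).

\bibitem{HOP} B.~Hanzon, M.~Olivi and R.~L.~M. Peeters, Balanced realizations of
discrete-time stable all-pass systems and the tangential Schur algorithm,
{\em Linear Algebra Appl.} 418 (2006); arXiv:1012.3272.

\bibitem{Haz} M.~Hazewinkel, Moduli and canonical forms for linear dynamical systems II:
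the topological case, {\em Math. Systems Theory} 10 (1977).

\bibitem{Hey} M.~Heymann, Comments on ``On pole assignment in multi-input controllable
linear systems'', {\em IEEE Trans. Automat. Control} 13 (1968).

\bibitem{MO} J.-P. Marmorat and M.~Olivi, Nudelman interpolation, parametrizations of
lossless functions and balanced realizations, {\em Automatica} 43 (2007); arXiv:1012.3335.

\bibitem{MP} J.~McCammond and G.~Paolini, Factoring isometries of quadratic spaces into
reflections, arXiv:2103.02507.

\bibitem{DDLC} T.~McKelvey, A.~Helmersson and T.~Ribarits, Data driven local coordinates for
multivariable linear systems and their application to system identification,
{\em Automatica} 40 (2004).

\bibitem{Mec} E.~S. Meckes, {\em The Random Matrix Theory of the Classical Compact Groups},
Cambridge University Press, 2019.

\bibitem{Min} N.~Minami, Local fluctuation of the spectrum of a multidimensional Anderson
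tight binding model, {\em Comm. Math. Phys.} 177 (1996).

\bibitem{MR} A.~P. Mullhaupt and K.~S. Riedel, Orthonormal representations for output system
pairs, arXiv:1803.06571.

\bibitem{Ner} Yu.~A. Neretin, Hua type integrals over unitary groups and over projective
limits of unitary groups, arXiv:math-ph/0010014.

\bibitem{PHO} R.~L.~M. Peeters, B.~Hanzon and M.~Olivi, Canonical lossless state-space
systems: staircase forms and the Schur algorithm, {\em Linear Algebra Appl.} 425 (2007);
arXiv:1012.3281.

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis, On the uniform convergence of relative
frequencies of events to their probabilities, {\em Theory Probab. Appl.} 16 (1971).

\bibitem{War} H.~E. Warren, Lower bounds for approximation by nonlinear manifolds,
{\em Trans. Amer. Math. Soc.} 133 (1968).

\end{thebibliography}
\end{document}
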